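# Latent class analysis with too many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted latent class model is fitted by running K-means on the leading left singular vectors of the response matrix. Qing (2023) chose the number of classes by trying every $k$ up to the rank of that matrix and keeping the fit with the smallest residual in spectral norm. This rule has no penalty, so one expects it to overfit. We prove that it is consistent for Gaussian responses with an arbitrary unknown covariance, given at least two classes, sufficient signal, and a ratio of items to subjects bounded below one. The reason is that spectral clustering with too many classes mixes the true classes, however strong the signal. For $N$ subjects and $1\ll k\le\sqrt N/\log N$, we show that the mixing is governed by the mean-field Potts model. With two equal classes the output becomes independent of the truth, and with three equal classes about 18.9% of the subjects are misplaced. For $k\gg\sqrt{N\log N}$, the output is as mixed as a random partition.

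## 1. Introduction

Latent class analysis divides $N$ subjects into $K$ groups using their responses to $J$ items. Qing [1] introduced the weighted latent class model (WLCM) for a real-valued response matrix $R$, and fitted it by spectral clustering with K-means (SCK). The theory in [1] takes $K$ as known. For real data, $K$ is chosen there by
$$\hat K=\arg\min_{k\in[\mathrm{rank}(R)]}\|R-\hat Z_k\hat\Theta_k'\|,\tag{1}$$
where $(\hat Z_k,\hat\Theta_k)$ is the output of SCK with $k$ classes. A rigorous way to choose $K$ is left open.

At first sight (1) should fail. Any refinement of the true partition explains all of the signal, and the extra classes absorb some noise. We therefore ask: *what does SCK return when it is given too many classes?*

Existing theory largely avoids this case.

- Singular value thresholds [2, 3] use a known bound on the noise, and unknown covariance is listed as open in [3]. The goodness-of-fit tests of [4] use a parametric model for ordinal responses.
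- For networks, Jin, Ke, Luo and Wang [5] prove that spectral clustering with $k\le K$ splits no true community. They design their estimator to avoid $k>K$, for which they describe sharp bounds as an open problem. Ma, Su and Zhang [6] obtain a finer partition by explicitly splitting a coarser one.
- Fishkind et al. [7] and Taing and Levin [8] obtain consistency with surplus dimensions when eigenvectors are scaled using their eigenvalues. SCK uses unscaled vectors, and its number of clusters grows with the dimension.

Our contributions are the following.

- **Mixing.** For every $k$ with $K<k\le J$, SCK mixes the true classes, even as the noise level tends to zero.
- **Limit law.** We identify the limiting amount of mixing for all $k\to\infty$ outside a window of polylogarithmic width around $\sqrt N$.
- **Consistency.** Rule (1), over its full search range, is consistent with no knowledge of the noise covariance. We show that no rule based only on singular values has this property.

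Section 2 gives the model, Section 3 the method, and Section 4 the results. Section 5 concludes, and the proofs are in the Appendix.

We write $[m]=\{1,\dots,m\}$. The transpose, spectral norm, Frobenius norm and $i$-th largest singular value of $M$ are $M'$, $\|M\|$, $\|M\|_F$ and $\sigma_i(M)$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. A partition of a set of subjects into cells is identified with its projection matrix $P$, where $P(i,j)=1/|S|$ if $i$ and $j$ lie in the same cell $S$, and $P(i,j)=0$ otherwise.

## 2. Weighted latent class model

Subject $i$ has class $\ell(i)\in[K]$, recorded in the classification matrix $Z\in\{0,1\}^{N\times K}$. Class $a$ has $N_a$ subjects, and $\alpha_a=N_a/N$. With an item parameter matrix $\Theta\in\mathbb R^{J\times K}$, we observe
$$R=R_0+E,\qquad R_0=Z\Theta'.$$

**Assumption 1.** The rows of $E$ are independent $\mathcal N(0,\Omega)$ vectors, with $\Omega$ positive definite. The number $K\ge2$ is fixed and $\mathrm{rank}(\Theta)=K$. For a fixed $\epsilon_0>0$, we have $\min_a\alpha_a\ge\epsilon_0$ and $J\le(1-\epsilon_0)N$.

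**Remark 1.** The case $\Omega=\sigma^2I$ is the Normal example of [1]. We also allow unequal variances and arbitrary correlation between items.

The signal-to-noise ratio and the condition number are
$$s=\frac{\sigma_K(R_0)}{\sqrt{N\|\Omega\|}},\qquad\kappa=\frac{\sigma_1(R_0)}{\sigma_K(R_0)}.$$
Limits are taken as $N\to\infty$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $\epsilon_0$.

## 3. A spectral method for choosing the number of classes

**Algorithm 1 (SCK with rule (1), from [1]).** For each $k\in[\mathrm{rank}(R)]$:

1. Compute the top $k$ SVD $\hat R_k=\hat U_k\hat\Sigma_k\hat V_k'$ of $R$.
2. Run K-means with $k$ nonempty clusters on the rows of $\hat U_k$ to get $\hat Z_k$.
3. Set $\hat\Theta_k=\hat R_k'\hat Z_k(\hat Z_k'\hat Z_k)^{-1}$ and $r(k)=\|R-\hat Z_k\hat\Theta_k'\|$.

Return a minimizer $\hat K$ of $r(k)$.

As in the definition in [1], K-means denotes a global minimizer. The resulting partition $\hat P_k$ therefore maximizes $\mathrm{tr}(P\Pi_k)$, where $\Pi_k=\hat U_k\hat U_k'$. Moreover $\hat Z_k\hat\Theta_k'=\hat P_k\hat R_k$.

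Let $U$ contain the $K$ left singular vectors of $R_0$, so that $P_Z=UU'$ is the true partition. The next lemma describes the input to K-means. The use of rotation invariance for the surplus singular vectors follows Löffler, Zhang and Zhou [9].

**Lemma 1.** *Let Assumption 1 hold, $s>6$, $K<k\le J$ and $d=k-K$. One can couple $R$ with an $N\times d$ standard Gaussian matrix $G$ so that the following holds with probability $1-e^{-N/2}$. The range $\mathcal W$ of $(I-P_Z)G$ lies in the range of $\Pi_k$, and the projection $P_{\mathcal W}$ onto it satisfies*
$$|\mathrm{tr}(P\Pi_k)-\mathrm{tr}(PP_Z)-\mathrm{tr}(PP_{\mathcal W})|\le 6K/s\quad\text{for every partition }P.$$

The noise term $\mathrm{tr}(PP_{\mathcal W})$ does not shrink as $s$ grows, because singular vectors have unit length.

## 4. Theoretical properties

We measure mixing by the *impurity*
$$\iota(P)=K-\mathrm{tr}(PP_Z)=\|(I-P)U\|_F^2=\sum_{\ell(i)\ne\ell(j)}\frac{P(i,j)}{N_{\ell(i)}}.$$
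It vanishes exactly when $P$ refines $P_Z$. The quantity $\mathsf V(P)=\sqrt{1-\iota(P)/(K-1)}$ is Cramér's measure of association between the two partitions.

Let $e(P)$ count the subjects outside the most frequent class of their cell, and let $p_S$ be the vector of class proportions in cell $S$. Since $1-\max_ap_a\le1-\|p\|^2\le2(1-\max_ap_a)$,
$$e(P)\le N\iota(P)\le2e(P)/\epsilon_0.\tag{2}$$

**Theorem 1 (Mixing).** *Under Assumption 1, there are constants $c,C,C_1$ such that the following holds with probability $1-O(N^{-3})$, simultaneously for all $K<k\le J$.*

1. *If $s\ge C$, and $k\le\sqrt N/\log N$ or $k\ge C_1\sqrt{N\log N}$, then $\iota(\hat P_k)\ge c$.*
2. *If $s\ge C\log J$, then $\iota(\hat P_k)\ge c/\log^4J$ for the remaining $k$.*

To describe the limit, let $\nu_P=\sum_S\frac{|S|}N\delta_{p_S}$. This is a probability measure on the simplex with mean $\alpha$. Define
$$\Psi(\nu)=\int\big[\chi^2(p)-2\,\mathrm{KL}(p)\big]\,d\nu(p),\qquad\chi^2(p)=\sum_a\frac{p_a^2}{\alpha_a}-1,\qquad\mathrm{KL}(p)=\sum_ap_a\log\frac{p_a}{\alpha_a}.$$
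Note that $\int\chi^2d\nu_P=K-1-\iota(P)$.

**Theorem 2 (Limit law).** *Let Assumption 1 hold, $s\to\infty$ and $k\le J$. Suppose that the class proportions converge, and let $\alpha$ denote their limit.*

1. *If $k\to\infty$ and $k\le\sqrt N/\log N$, then $\nu_{\hat P_k}$ converges weakly, in probability, to the set of maximizers of $\Psi$ among measures with mean $\alpha$.*
2. *If $k/\sqrt{N\log N}\to\infty$, then $\mathsf V(\hat P_k)^2=k/N+o_{\mathbb P}(1)$. This is the value obtained when the labels are permuted at random.*

**Corollary 1.** *In part 1 of Theorem 2, let $\alpha_a=1/K$ for all $a$. Let $m_K$ be the largest solution of*
$$m=\frac{1-e^{-Km}}{1+(K-1)e^{-Km}}.$$
*Then $\mathsf V(\hat P_k)\to m_K$ and $e(\hat P_k)/N\to(1-1/K)(1-m_K)$ in probability.*

The number $m_K$ is the magnetization of the $K$-state Curie–Weiss–Potts model at inverse temperature $K$. Rounded values are as follows.

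| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $m_K$ | 0 | 0.716 | 0.898 | 0.960 |
| Misplaced subjects | 50% | 18.9% | 7.6% | 3.2% |

A mixed partition leaves part of the signal in the residual. This supplies the penalty that (1) appears to lack.

**Theorem 3 (Consistency).** *Under Assumption 1, if $s\ge C\kappa\log^2J$, then $\mathbb P(\hat K=K)=1-O(N^{-3})$. If $J\le\sqrt N/\log N$, the condition $s\ge C\kappa$ suffices.*

A strong Gaussian factor can imitate a class in the spectrum of $R$. (Liu et al. [10] separate factors from clusters by a different method.) As a result, thresholds, ratios and scree plots of singular values cannot match Theorem 3.

**Proposition 1.** *Let $2\le K<J\le(1-\epsilon_0)N$ with $\epsilon_0\le1/(3K)$. For any estimator depending only on $R'R$, there are models satisfying Assumption 1, with $K$ or $K+1$ classes and with $s/\kappa$ arbitrarily large, under which it returns the wrong number of classes with probability at least $1/2-o(1)$.*

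The examples below illustrate the theorem and the role of its assumptions.

**Example 1 (Normal responses).** In the scaling of [1], $\Omega=\sigma^2I$ and $\Theta=\rho B$, where $B$ has entries bounded by 1 and $\sigma_K(B)\asymp\sqrt J$. Then $\kappa=O(1)$, and Theorem 3 requires $\rho^2J/\sigma^2\ge C\log^4J$. The error bound of [1], with $K$ known, requires $\rho^2J/\sigma^2\gg\log N$.

**Example 2 (Many items, or one class).** If $J\ge N$, then $r(N)=0$ and the rule returns $N$. If $J<N$, then $r(J)=\|(I-\hat P_J)R\|\le\|(I-\hat P_1)R\|\le r(1)$. So the rule never strictly prefers a single class.

**Example 3 (Signed responses).** The rule is not distribution-free. Take three equal classes and $R=[\rho Z,\ x]$, where $\rho\ge2$ and $x$ has independent fair signs.

The rows of $\sqrt N\hat U_4$ take six values with asymptotically equal frequencies. Their squared distances tend to 4 within a class and to at least 6 between classes. Hence K-means with four clusters splits one class and mixes none, giving $r(4)\sim\sqrt{2N/3}$. For $k\le3$ we have $r(k)\ge\sigma_4(R)\sim\sqrt N$. Thus $\hat K=4$ with probability tending to one, however large $\rho$ is.

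## 5. Conclusion and future work

With Gaussian responses, SCK run with too many classes gives up class purity in order to fit noise directions. This makes the unpenalized rule of [1] consistent, and the trade-off has an explicit limit.

Several questions remain open. We have not determined the limit law for $k$ between $\sqrt N/\log N$ and a constant multiple of $\sqrt{N\log N}$. This window is the only source of the logarithm in Theorem 3. Our constants are not designed for practical use, and our proofs concern global K-means solutions rather than Lloyd's iterations. Finally, Example 3 has only four items, and the results may extend to non-Gaussian responses when many items carry comparable noise.

## Appendix A. Proofs

Write $L=\log N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$.

### A.1. Proof of Lemma 1

The event $\|E\|\le3\sqrt{N\|\Omega\|}$ has probability at least $1-e^{-N/2}$. On it, for $k\ge K$, we have $\|(I-\Pi_k)R_0\|\le\sigma_{k+1}(R)+\|E\|\le2\|E\|$. Hence
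$$\|(I-\Pi_k)U\|\le6/s<1.\tag{3}$$
So the range of $\Pi_k$ is the orthogonal sum of the $K$-dimensional range of $\Pi_kU$ and the $d$-dimensional space $\mathcal W=\mathrm{range}(\Pi_k)\cap U^\perp$.

Let $\tilde P$ project onto the first summand. The nonzero eigenvalues of $\tilde P-P_Z$ are plus and minus the sines of at most $K$ principal angles. Each sine is at most $6/s$ by (3), which proves the inequality.

Both the law of $E$ and the event above are invariant under rotations of $\mathbb R^N$ that fix the columns of $U$. Given the event, $\mathcal W$ is therefore a uniform subspace of $U^\perp$. So is the range of $(I-P_Z)G$, which gives the coupling. ∎

### A.2. Proof of Theorems 1 and 2

Let $g_i\in\mathbb R^d$ be the rows of $G$. Let $\bar g_S$ be their mean over a cell $S$, and $\bar g_{(i)}$ the mean of the cell containing $i$. Put
$$H(P)=\|PG\|_F^2=\sum_S|S|\,\|\bar g_S\|^2=\max_{(y_S)}\sum_S\sum_{i\in S}\big(2\langle g_i,y_S\rangle-\|y_S\|^2\big).\tag{4}$$
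If $M$ is the maximum of $H$ over a fixed family of partitions, then $\sqrt M$ is 1-Lipschitz in $G$. Hence
$$\mathbb P\big(|\sqrt M-\sqrt{\mathbb EM}|>1+t\big)\le2e^{-t^2/2}.\tag{5}$$
By a union bound, w.o.p. every partition of any $t$ subjects into $l$ cells satisfies
$$\sqrt{H(P)}\le\sqrt{ld}+C\sqrt{tL}+C\sqrt N.\tag{6}$$

Suppose $k=O(\sqrt{NL})$. W.o.p. the singular values of $(I-P_Z)G$ are $\sqrt N+O(N^{1/4}L)$, and $\|P_ZG\|_F=O(N^{1/4}L)$. With (6), this gives $\mathrm{tr}(PP_{\mathcal W})=H(P)/N+O(N^{-1/5})$, uniformly over partitions with at most $k$ cells.

Define $T(P)=H(P)/N-\iota(P)$, and let $T^*$ be its maximum over these partitions. Lemma 1 yields, w.o.p.,
$$T(\hat P_k)\ge T^*-12K/s-O(N^{-1/5}).\tag{7}$$

We need five more lemmas. Lemmas 2–4 treat small $k$, Lemma 5 treats the window, and Lemma 6 treats large $k$.

Lemma 2 uses a centroid comparison in the spirit of Szarek and Werner [11]. For equal thresholds, a sharp nonasymptotic comparison is due to Mulgund [12]. We need unequal thresholds.

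**Lemma 2.** *Let $g$ be standard Gaussian, and let $v_m$ be finitely many unit vectors. If $\min h_m\to\infty$ and $\max h_m/\min h_m\to1$, then, uniformly in the vectors and their number,*
$$-\log\mathbb P(\langle g,v_m\rangle\le h_m\text{ for all }m)\le(1+o(1))\sum_m\bar\Phi(h_m).$$

*Proof.* By a small perturbation in a larger space, assume that the $v_m$ are linearly independent. For $t\ge0$, put $u_m=h_m+t$ and $u=\max u_m$. Let $F(t)$ be the probability that $\langle g,v_m\rangle\le u_m$ for all $m$.

Conditionally on this event, let $b$ be the mean of $g$, and let $f_m$ be the density of $\langle g,v_m\rangle$. Put $x_m=\langle b,v_m\rangle$ and $\lambda_m=f_m(u_m)$. Then $(\log F)'=\sum\lambda_m$. The divergence theorem gives $b=-\sum\lambda_mv_m$, so
$$\sum_m\lambda_mx_m=-\|b\|^2\le0.$$

Let $\tilde f_m$ be a unit-variance normal density truncated to $(-\infty,u_m]$, located so that its mean is $x_m$. By Prékopa's theorem $f_m/\tilde f_m$ is log-concave, so $\{f_m>\tilde f_m\}$ is an interval. If it contained $u_m$, the densities would cross once and have different means. Thus $\lambda_m\le\tilde f_m(u_m)$.

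When $ux_m<1$, we have $u_m-x_m\to\infty$, and so
$$\lambda_m\le(1+o(1))\phi(u_m-x_m)\le(1+o(1))\phi(u_m)e^{u_mx_m}.$$
Also $\sup_y(1-y)e^{\theta y}=e^{\theta-1}/\theta\to1$ as $\theta=u_m/u\to1$. Therefore $\lambda_m(1-ux_m)\le(1+o(1))\phi(u_m)$. This last inequality is trivial when $ux_m\ge1$.

Summing over $m$ gives $(\log F)'(t)\le(1+o(1))\sum\phi(h_m+t)$. Now integrate over $t\ge0$. ∎

For a probability vector $q$ on $[k]$, let $D(q)=\sum q_m\log(kq_m)$. Let $\mathcal Q(q)$ be the supremum of $\sum q_m\|\mathbb E[g\mid\xi=m]\|^2$ over couplings of $g\sim\mathcal N(0,I_d)$ and $\xi\sim q$. Define $h$ by $\bar\Phi(h)=1/k$, and let $\gamma_E$ be Euler's constant.

**Lemma 3.**

1. *As $k\to\infty$, for fixed $A$ and uniformly in $q$,*
$$\mathcal Q(q)\le h^2+2\gamma_E-2\min(D(q),A)+o(1).$$
2. *Let $k\le\sqrt N/L$, and fix $n\ge\epsilon_0N/2$ subjects. W.o.p., every partition of them into at most $k$ cells, with proportions $q$, has $H/n\le\mathcal Q(q)+o(1)$.*

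*Proof.* (1) Write $\mathbb E[g\mid\xi=m]=t_mv_m$ with $t_m\ge0$ and $\|v_m\|=1$. Define $h_m$ by $\bar\Phi(h_m)=q_m$, and put $x_m=\log(kq_m)$. A half-space maximizes the conditional mean, so
$$t_m^2\le(\phi(h_m)/q_m)^2\le2\log(1/q_m)-\log(1+\log(1/q_m))+C.\tag{8}$$
We have $h^2=2\log k-\log(1+\log k)+O(1)$. By convexity of $x\mapsto-\log(1+\log k-x)$, (8) implies
$$t_m^2-h^2+2x_m\le C+\frac{\log(1+\log k)}{\log k}(x_m)_+.$$
Since $\sum q_m(x_m)_-\le1$, this proves the claim when $D(q)$ exceeds a large constant depending on $A$.

Otherwise $\sum q_m|x_m|$ is bounded. Call $m$ *typical* if $|x_m|\le\sqrt{\log k}$. The other indices have total mass $o(1)$, and they contribute at most $o(1)$ to $\sum q_m(t_m^2-h^2+2x_m)$.

For typical $m$, we have $h_m^2=h^2-2x_m+o(1)$ and $t_m\le h_m+1/h_m$. Put $Y=\max_{m\text{ typical}}h(\langle g,v_m\rangle-h_m)$. For fixed $B$, Jensen's inequality gives
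$$t_m^2-h_m^2\le2\max\{h(t_m-h_m),-B\}+o(1)\le2\,\mathbb E[\max(Y,-B)\mid\xi=m]+o(1).$$
Hence $\sum q_mt_m^2\le h^2-2D(q)+2\,\mathbb E\max(Y,-B)+o(1)$.

Lemma 2 gives $\mathbb P(Y\le y)\ge\exp(-e^{-y})-o(1)$ for fixed $y$. A union bound gives $\mathbb P(Y>y)\le e^{-y/2}$ for $y>0$. So in the limit superior we may replace $Y$ by a standard Gumbel variable, whose mean is $\gamma_E$. Let $B\to\infty$.

(2) Let $m(i)$ be the cell of $i$. Then $\sqrt{H/n}$ is the maximum of $n^{-1}\sum_i\langle g_i,y_{m(i)}\rangle$ over the sphere $\sum q_m\|y_m\|^2=1$.

Fix $q$ and $y$, and maximize this sum over assignments with proportions $q$. The result is $n^{-1/2}$-Lipschitz in $G$. Its mean is at most $\sqrt{\mathcal Q(q)}$, because $(g_i,m(i))$ with $i$ uniform is a coupling. A union bound over at most $(n+1)^k$ vectors $q$, and over a $1/L$-net of size $(3L)^{kd}$, gives
$$\sqrt{H/n}\le(1+L^{-2})\big(\sqrt{\mathcal Q(q)}+C\sqrt{\log L}/L\big).$$
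Finally, $\mathcal Q(q)\le CL$ by (8). ∎

**Lemma 4.** *Let $K<k\le\sqrt N/L$.*

1. *If $k\to\infty$ and the class proportions converge, then w.o.p. $T^*-T(P)\ge\max\Psi-\Psi(\nu_P)-o(1)$ for all $P$ with at most $k$ cells.*
2. *For large $N$, with probability at least $1-N^{-5}$, every such $P$ with $\iota(P)\le c$ has $T(P)\le T^*-c$.*

*Proof.* (1) Let $q^a$ be the distribution of class $a$ over the cells. Then
$$\sum_a\alpha_aD(q^a)=\int\mathrm{KL}\,d\nu_P+D\Big(\sum_a\alpha_aq^a\Big)\ge\int\mathrm{KL}\,d\nu_P,$$
and the last integral is at most $\log K$. Splitting each cell by class can only increase $H$. Lemma 3 with $A=\epsilon_0^{-1}\log K$ therefore gives
$$T(P)\le h^2+2\gamma_E-(K-1)+\Psi(\nu_P)+o(1).$$

For the matching lower bound on $T^*$, it suffices by approximation to consider a finitely supported $\nu=\sum_j\nu_j\delta_{p^j}$ with mean $\alpha$ and all $p^j_a>0$. Give type $j$ to $(\nu_j+o(1))d$ of the $d$ coordinates, and let $j(m)$ be the type of $m$. Assign subject $i$ of class $a$ to the coordinate $m$ maximizing
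$$h(g_i(m)-h)+\log\big(p_a^{j(m)}/\alpha_a\big).$$

The maxima over the different types are independent and uniformly integrable. They converge to Gumbel variables shifted by $\log(\nu_jp_a^j/\alpha_a)$. Thus the overall maximum has mean $\gamma_E+o(1)$, and type $j$ wins with probability $\nu_jp_a^j/\alpha_a+o(1)$.

In (4), take the center of cell $m$ to be $h$ times the $m$-th basis vector. Gaussian concentration and Hoeffding's inequality give, w.o.p.,
$$H/N\ge h^2+2\gamma_E-2\int\mathrm{KL}\,d\nu-o(1).$$
Merging cells of the same type can only decrease $\int\chi^2d\nu_P$, so this integral is at least $\int\chi^2d\nu-o(1)$. This proves (1).

(2) If no $c$ works, we can take a sequence of counterexamples in which the class proportions converge, and $k$ either tends to infinity or is constant.

*Suppose $k\to\infty$.* The only measure with mean $\alpha$ and zero impurity puts mass $\alpha_a$ on vertex $a$ of the simplex. Move each vertex a fraction $t$ of the way toward $\alpha$. This changes $\chi^2$ by $O(t)$ and lowers $\mathrm{KL}$ by order $t\log(1/t)$. So that measure does not maximize $\Psi$, and (1) gives a contradiction by compactness.

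*Suppose $k$ is constant.* Constants may now depend on $k$. For a finite set $\mathcal C\subset\mathbb R^d$, put $\psi_{\mathcal C}(g)=\max_{y\in\mathcal C}(2\langle g,y\rangle-\|y\|^2)$. Let $\mathcal Q_l=\max_{|\mathcal C|\le l}\mathbb E\psi_{\mathcal C}(g)$. It is attained by an optimal quantizer, and it bounds $\mathcal Q(q)$ when $q$ has at most $l$ atoms.

If $\iota(P)\le\epsilon$, relabel each cell by its most frequent class. By (2), this gives one of $\exp(CN\epsilon\log(1/\epsilon))$ labelings. For small $\epsilon$, each label $a$ is used by $k_a\ge1$ cells. Lemma 3 and (5), with a union bound over the labelings, give w.o.p.
$$T(P)\le\max_{k_a\ge1,\ \sum k_a=k}\ \sum_a\alpha_a\mathcal Q_{k_a}+C\sqrt{\epsilon\log(1/\epsilon)}+o(1).\tag{9}$$

Fix a maximizing allocation with optimal quantizers $\mathcal C_1,\dots,\mathcal C_K$. We can arrange that two of them have different convex hulls. If $d=1$, one is $\{0\}$ and another is not. If $d\ge2$, rotate one with $k_a\ge2$. Hence $\psi_{\mathcal C_b}-\psi_{\mathcal C_a}$ is unbounded above for some $a\ne b$.

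Assign each subject to its nearest center in the quantizer of its own class, with one exception. Subjects of class $a$ with $\psi_{\mathcal C_b}-\psi_{\mathcal C_a}>2/\epsilon_0$ use $\mathcal C_b$. By (2) and (4), w.o.p. $T^*$ exceeds the maximum in (9) by at least
$$\alpha_a\,\mathbb E\big(\psi_{\mathcal C_b}(g)-\psi_{\mathcal C_a}(g)-2/\epsilon_0\big)_+-o(1).$$
The expectation is positive, so a small $\epsilon$ gives a contradiction. ∎

**Lemma 5.** *Fix $C_1$, and let $\sqrt N/L\le k\le C_1\sqrt{NL}$. W.o.p., every partition with $k$ cells and $\iota(P)\le L^{-4}$ has $T(P)\le T^*-c/L$. Constants here may depend on $C_1$.*

*Proof.* We first bound all nearly pure partitions. We then beat that bound by exchanging subjects between two groups.

*Step 1: nearly pure partitions.* A *design* consists of:

- a labeling that differs from $\ell$ at no more than $2N/L^4$ subjects, whose classes we call groups;
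- two distinct labels $a,b$;
- positive integers $k_1,\dots,k_K$ with sum $k$ and $k_b\ge k/K$.

A partition is *admissible* if it divides each group $j$ into at most $k_j$ cells, and all cells of group $a$ have size at least $L^2$.

Every $P$ in the lemma is admissible for some design. To see this, label each cell by its most frequent class and let $b$ be the most used label. Then give label $b$ to all cells smaller than $L^2$.

Let $\mu$ be the largest value, over all designs, of the expected maximum of $H$ over admissible partitions. We have $\mu\le CNL$ by (6), and there are at most $\exp(CNL^{-4}\log L)$ designs. So (5) gives w.o.p.
$$NT(P)\le H(P)\le\mu+o(N/L).\tag{10}$$

Fix a design attaining $\mu$. Let $u=\lfloor\eta N/L\rfloor$ and let $B$ be an integer; the constants $\eta$ and $B$ are chosen below. Move $u$ fixed subjects from group $b$ to group $a$. For each vacancy, reserve a separate batch of $B$ original members of group $a$. Group $b$ takes one subject from each batch, so as to maximize its own optimal value of $H$. Both group sizes are unchanged.

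*Step 2: the gain of group $b$.* Let $F_j$ be its expected optimum when the first $j$ vacancies may choose, and the others take the first member of their batch. In the problem defining $F_{j-1}$, call a row $i$ *good* if, at the optimum,
$$\zeta L\le\|\bar g_{(i)}\|^2\le L/\zeta\quad\text{and}\quad\langle g_i,\bar g_{(i)}\rangle\le L/\zeta.$$
We claim that the row in vacancy $j$ is good with probability at least $\zeta$, for a constant $\zeta>0$ independent of $B$ and $\eta$.

Partition the group by the signs of the first $\lfloor\log_2k_b\rfloor$ coordinates. Refine to $k_b$ cells without looking at the other coordinates. This shows that w.o.p. the optimum is at least $k_bd+cNL$.

Cells with $\|\bar g_S\|^2<\zeta L$ contribute at most $\zeta NL$. By (6) and $k_bd\le C_1^2NL$, the other cells then cover at least $cN$ rows when $\zeta$ is small.

Also $\sum_i\|\bar g_{(i)}\|^2\le CNL$ and $\sum_i\langle g_i,\bar g_{(i)}\rangle_+\le CNL$. For the second bound, use Cauchy–Schwarz and apply (6) to the parts of the cells where the inner product is positive. Markov's inequality now leaves at least $cN$ good rows. All but at most $u$ rows of the group are exchangeable with the row in vacancy $j$, which proves the claim.

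Condition on all other rows, and let $\Lambda(g)$ be the optimum as a function of the row in vacancy $j$. It is convex, and almost everywhere $\nabla\Lambda$ is twice the mean of that row's cell. With probability at least $\zeta/2$, the set $\mathcal A$ of good values of $g$ has Gaussian measure at least $\zeta/2$.

For a constant $\tau$, consider the map $g\mapsto g+\frac\tau{2L}\nabla\Lambda(g)$. By convexity it does not decrease distances, so it does not decrease Lebesgue measure. On $\mathcal A$ it increases $\Lambda$ by at least $2\tau\zeta$. For $L\ge\tau$, it increases $\|g\|^2/2$ on $\mathcal A$ by at most $2\tau/\zeta$. If $t$ is a median of $\Lambda$ on $\mathcal A$, then
$$\mathbb P(\Lambda\le t)\ge\zeta/4,\qquad\mathbb P(\Lambda\ge t+2\tau\zeta)\ge e^{-2\tau/\zeta}\zeta/4.$$

Take $B\ge1+4e^{2\tau/\zeta}/\zeta$. With conditional probability at least $\zeta/8$, the first member of the batch has $\Lambda\le t$ and another has $\Lambda\ge t+2\tau\zeta$. Hence $F_j-F_{j-1}\ge\tau\zeta^3/8$. In total, group $b$ gains at least $\tau\zeta^3u/8$ in expectation.

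*Step 3: the loss of group $a$.* Let $W$ be the array of the $(B-1)u$ rows not chosen. It is independent of the other rows now in group $a$. Its density with respect to the standard Gaussian law is at most $B^u$, since there are $B^u$ possible choices.

Talagrand's inequality [13] bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. So there is a standard Gaussian array $W_0$ with $\mathbb E\|W-W_0\|_F^2\le2u\log B$.

Let $\varphi(W)$ be the optimum of group $a$, averaged over its other rows. It is convex, so
$$\mathbb E\varphi(W_0)-\mathbb E\varphi(W)\le\big(2u\log B\cdot\mathbb E\|\nabla\varphi(W_0)\|_F^2\big)^{1/2}.\tag{11}$$

To bound the gradient, take all rows of the group independent and standard Gaussian. Row $i$ of the gradient is $2\,\mathbb E[\bar g_{(i)}\mid W_0]$. Given $g_i$, the vector $\bar g_{(i)}$ is a symmetric function of the other rows. By Hoeffding's decomposition, conditioning a symmetric function on a fraction of its i.i.d. arguments retains at most that fraction of its variance. Since $\mathbb E\|\bar g_{(i)}\|^2\le CL$,
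$$\mathbb E\big\|\mathbb E[\bar g_{(i)}\mid W_0]\big\|^2\le\mathbb E\big\|\mathbb E[\bar g_{(i)}\mid g_i]\big\|^2+CBuL/N.$$

By rotation invariance, $\mathbb E[\bar g_{(i)}\mid g_i]$ is parallel to $g_i$. So the first term is at most $\mathbb E[\langle\bar g_{(i)},g_i\rangle^2/\|g_i\|^2]$.

W.o.p. all $\|g_i\|^2\ge d/2$, and the submatrix on any set $S$ of rows has squared spectral norm at most $C(d+|S|L)$. Since the cells have size at least $L^2$,
$$\sum_i\frac{\langle\bar g_{(i)},g_i\rangle^2}{\|g_i\|^2}\le C\sum_S|S|\,\|\bar g_S\|^2\Big(\frac1{|S|}+\frac Ld\Big)\le\frac{CN}L.$$
By exchangeability, the first term is at most $C/L$. The loss (11) is therefore at most $Cu\sqrt{B\log B\,(1/L+B\eta)}$. This is at most $u$ for small $\eta$ and large $N$.

*Step 4: conclusion.* The new partition has $e\le3u$, and its expected value of $H$ is at least $\mu+(\tau\zeta^3/8-1)u$. Apply (5) to all partitions with at most $k$ cells and $e\le3u$, and use (2). W.o.p.,
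$$NT^*\ge\mu+(\tau\zeta^3/8-2-6/\epsilon_0)u.$$
Choose $\tau$ to make the bracket equal to 2, then choose $B$, and then $\eta$. Comparing with (10) proves the lemma. ∎

**Lemma 6.** *Let $\Pi$ project onto the range of $G$. For each small $\delta>0$ there is $C_1$ such that the following holds w.o.p. when $C_1\sqrt{NL}\le k\le(1-\epsilon_0)N$. Every partition with $k$ cells that maximizes $\mathrm{tr}(P\Pi)$ to within $3K$ satisfies*
$$|\iota(P)-(K-1)(1-k/N)|\le C\delta.$$

*Proof.* The constant $C_1$ is chosen last, and no other constant depends on it.

*Step 1: calculus and concentration.* For symmetric $X$, put $f_X=\mathrm{tr}(X\Pi)-d\,\mathrm{tr}(X)/N$. Let $\nabla$ collect the derivatives along the rotations of the $\binom N2$ coordinate planes of $\mathbb R^N$. Let $\mathcal L$ be the sum of the corresponding second derivatives. Rotation invariance gives $\mathbb E[\psi\,\mathcal LF]=-\mathbb E\langle\nabla\psi,\nabla F\rangle$. Direct computation gives
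$$\mathcal Lf_X=-2Nf_X,\qquad|\nabla f_X|^2=2\|\Pi X-X\Pi\|_F^2,\qquad\mathbb E|\nabla f_X|^2=\vartheta^2\|X_0\|_F^2,$$
where $X_0$ is the traceless part of $X$ and $\vartheta^2=\frac{4d(N-d)}{(N-1)(N+2)}\asymp k/N$.

A function of $\Pi$ that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2}$ [14]. Apply this to $\|P\Pi\|_F$ and to $|\nabla f_X|$. Put $\Delta=k\sqrt{L/N}\ge C_1L$. With probability $1-e^{-NL}$, all partitions $P,Q$ of subsets of $[N]$ satisfy
$$|f_P|\le C\big(\sqrt{\mathrm{tr}(P)/k}+1/C_1\big)\Delta,\qquad\big||\nabla f_X|-\vartheta\|X_0\|_F\big|\le C\sqrt L\quad\text{for }X\in\{P,P-Q\}.\tag{12}$$

For a family $\mathcal F$ of partitions, let $F=\beta^{-1}\log\sum_{P\in\mathcal F}e^{\beta f_P}$, and define probability weights $w_P\propto e^{\beta f_P}$. The usual Gibbs measure computation gives
$$\mathcal LF=-2N\sum_Pw_Pf_P+\frac\beta2\sum_{P,Q}w_Pw_Q|\nabla f_{P-Q}|^2.\tag{13}$$

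*Step 2: a Sudakov-type bound.* Fix $\eta>0$. We show that w.o.p., for every set of $t\ge\delta N$ subjects and every $l$ with $\eta k\le l\le\min(k,t/2)$, some partition of that set into $l$ cells has
$$f_P\ge c\sqrt{\eta\delta}\,\Delta.\tag{14}$$

Let $n=\lfloor t/(2l)\rfloor$. Form $l-1$ cells, each with $n$ fixed subjects and $n$ subjects from a common pool of size $v=n(l-1)$. Put everyone else in the last cell.

The pool has at least $((l-1)!)^n$ such assignments. At most $2^vl^{v/2}$ of them differ from a given one in fewer than $v/2$ places. A greedy packing therefore gives a family $\mathcal F$ with $\log|\mathcal F|\ge ctL$ and $\|P-Q\|_F^2\ge l/16$ for distinct members. For large $C_1$, (12) then gives $|\nabla f_{P-Q}|^2\ge clk/N$.

Let $m=\mathbb E\max_{\mathcal F}f_P$. There are two cases.

- If $\max w_P\le1/2$ with probability at least $1/2$, then (13) and $\mathbb E\mathcal LF=0$ give $m\ge c\beta lk/N^2$.
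- Otherwise, by Jensen's inequality, $\max f_P$ exceeds the average of the $f_P$ by $\beta^{-1}\log(|\mathcal F|/2)$ with probability at least $1/2$. That average has mean zero, so $m\ge ctL/\beta$.

Taking $\beta=N\sqrt{tL/(lk)}$ gives $m\ge c\sqrt{\eta\delta}\Delta$ in both cases. Concentration of $\max_{\mathcal F}\|P\Pi\|_F$ gives $\max_{\mathcal F}f_P\ge m-Ck/\sqrt N=m-o(\Delta)$ with probability $1-e^{-2N}$. A union bound over the sets and over $l$ proves (14).

*Step 3: large cells are rare.* Let $A=\eta^{-2}$, and call a cell *large* if its size exceeds $AN/k$. Suppose that the large cells of a partition with $k$ cells cover more than $\delta N$ subjects. There are at most $\eta^2k$ large cells. Add to them the $\lceil\eta k\rceil$ other cells with the smallest contributions to $f_P$.

By (12), these cells together contribute at most $C(\eta+1/C_1)\Delta$. Repartition their union into the same number of cells, using (14). This gains at least $(c\sqrt{\eta\delta}-C\eta-C/C_1)\Delta$, which exceeds $3K$ for small $\eta$ and large $C_1$. So the large cells of the partitions in the lemma cover at most $\delta N$ subjects.

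*Step 4: comparison with random labels.* Let $\omega(x)=\min(x,ANx^2/k)$, and define
$$\iota_1(P)=\sum_{\ell(i)\ne\ell(j)}\frac{\omega(P(i,j))}{N_{\ell(i)}},\qquad\iota_0(P)=\frac{K-1}N\sum_{i\ne j}\omega(P(i,j)).$$
By Step 3, the partitions in the lemma have $\iota_1=\iota+O(\delta)$ and $\iota_0=(K-1)(1-k/N)+O(\delta)$.

Among partitions with $k$ cells, let $\mathcal G=\{|\iota_1-\iota_0|\le\delta\}$ and $\mathcal B=\{|\iota_1-\iota_0|\ge2\delta\}$. We may assume that $\mathcal B$ is nonempty. Let $M_{\mathcal G}$ and $M_{\mathcal B}$ be the maxima of $f_P$ over the two families. It suffices to prove that $M_{\mathcal B}<M_{\mathcal G}-3K$ w.o.p.

Fix $P$ and draw labels independently from $\alpha$, keeping the denominators $N_a$ fixed. Then $\mathbb E\iota_1=\iota_0$, and changing one label changes $\iota_1$ by at most $2/(\epsilon_0N)$. McDiarmid's inequality applies, and conditioning on the class sizes costs a factor of at most $(N+1)^K$. The exact maximizer of $f_P$ is almost surely unique, and its law is invariant under permutations of the subjects. Hence
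$$\mathbb P(M_{\mathcal B}\ge M_{\mathcal G})\le e^{-c\delta^2N}.\tag{15}$$

The function $\sqrt\omega$ is $\sqrt{AN/k}$-Lipschitz. So $\sqrt{\iota_0}$ and $\sqrt{\iota_1}$ are $C\sqrt{A/k}$-Lipschitz in Frobenius norm, and both are at most $\sqrt K$. It follows that $\|P-Q\|_F^2\ge c_\delta k$ for $P\in\mathcal B$ and $Q\in\mathcal G$. By (12), for large $C_1$,
$$2\langle\nabla f_P-\nabla f_Q,\nabla f_P\rangle=|\nabla f_{P-Q}|^2+|\nabla f_P|^2-|\nabla f_Q|^2\ge c_\delta k^2/N.$$

Let $\psi=\min\{1,e^{\theta(M_{\mathcal B}-M_{\mathcal G})}\}$ with $0<\theta\le N$. Multiply (13) for $\mathcal F=\mathcal B$ by $\psi$, integrate by parts, and let $\beta\to\infty$. This gives
$$\mathbb E\langle\nabla\psi,\nabla M_{\mathcal B}\rangle\le2N\,\mathbb E[\psi M_{\mathcal B}].$$
All terms are polynomially bounded where (12) fails, so
$$\theta c_\delta\frac{k^2}N\,\mathbb E[\psi;M_{\mathcal B}<M_{\mathcal G}]\le CN\Delta\,\mathbb E\psi+e^{-N}.$$

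Choose $\theta=2CN^2\Delta/(c_\delta k^2)\le C_\delta N/C_1$. Then $\mathbb E\psi\le2\mathbb P(M_{\mathcal B}\ge M_{\mathcal G})+e^{-N}$. Markov's inequality and (15) give
$$\mathbb P(M_{\mathcal B}\ge M_{\mathcal G}-3K)\le e^{3K\theta}\big(2e^{-c\delta^2N}+e^{-N}\big).$$
This is exponentially small when $C_1$ is large. ∎

*Proof of Theorems 1 and 2.* By Lemma 1, the ranges of $\Pi_k$ and $\Pi$ both contain $\mathrm{range}(G)\cap U^\perp$, which has dimension at least $k-2K$. So $\mathrm{tr}(P\Pi_k)-\mathrm{tr}(P\Pi)\in[-K,2K]$ for all $P$, and Lemma 6 applies to $\hat P_k$.

Letting $\delta\to0$ proves part 2 of Theorem 2. One small fixed $\delta$ determines $C_1$ and gives $\iota(\hat P_k)\ge\epsilon_0/2$ for $k\ge C_1\sqrt{NL}$.

For $k\le\sqrt N/L$, combine (7) with Lemma 4. Its first part and compactness give part 1 of Theorem 2. Its second part gives $\iota(\hat P_k)>c$ when $s\ge C$.

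For the remaining $k$, we have $\log J\ge L/3$. Then (7) and Lemma 5 give $\iota(\hat P_k)>L^{-4}$ when $s\ge C\log J$. A union bound over $k$ completes the proof. ∎

### A.3. Proof of Corollary 1

Up to an additive constant, the integrand of $\Psi$ is twice $\frac\beta2\|p\|^2-\sum p_a\log p_a$, with $\beta=K$. For $K=2$, Pinsker's inequality shows that its only maximizer is $(1/2,1/2)$.

For $K\ge3$ and $\beta>\frac{2(K-1)}{K-2}\log(K-1)$, Ellis and Wang [15] show that the maximizers are the permutations of
$$\frac1K\big(1+(K-1)m,\ 1-m,\ \dots,\ 1-m\big),$$
where $m$ is the largest root of $m=(1-e^{-\beta m})/(1+(K-1)e^{-\beta m})$. The value $\beta=K$ qualifies, because $2\log x<x-1/x$ at $x=K-1$.

The uniform measure on these points has mean $\alpha$. So every maximizer of $\Psi$ is supported on them. At each of them, $\chi^2=(K-1)m_K^2$ and $1-\max_ap_a=(1-1/K)(1-m_K)$. ∎

### A.4. Proof of Theorem 3

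Work on the event of Theorem 1 and on the event $\|E\|\le3\sigma_K(R_0)/s$. By optimality of K-means and (3),
$$\|(I-\hat P_K)\hat U_K\|_F\le\|(I-P_Z)\hat U_K\|_F=\|(I-\Pi_K)U\|_F\le6\sqrt K/s.$$
Therefore
$$r(K)\le\|R-\hat R_K\|+\sigma_1(R)\,\|(I-\hat P_K)\hat U_K\|\le15\sqrt K\,\kappa\,\sigma_K(R_0)/s.$$
For every $k$, on the other hand,
$$r(k)\ge\|(I-\hat P_k)R\|\ge\sigma_K(R_0)\Big(\sqrt{\iota(\hat P_k)/K}-3/s\Big).$$
If $k<K$, then $\iota(\hat P_k)\ge K-k\ge1$. If $k>K$, Theorem 1 gives $\iota(\hat P_k)\ge c/\log^4J$, and it gives $\iota(\hat P_k)\ge c$ when $J\le\sqrt N/\log N$. Under the stated conditions, $r(k)>r(K)$ for all $k\ne K$. ∎

### A.5. Proof of Proposition 1

Let $e_j$ be the standard basis of $\mathbb R^J$. Take $K$ classes of nearly equal size, $\Theta=\tau^{3/2}[e_1,\dots,e_K]$ and $\Omega=I+\tau^2e_{K+1}e_{K+1}'$, with $\tau$ large. Then $s/\kappa\asymp\sqrt\tau$, and
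$$R=Z\Theta'+\tau xe_{K+1}'+E_0,$$
where $x$ and $E_0$ are independent and standard Gaussian.

Split class 1 into two nearly equal halves. Let $x_0$ be a unit vector that is constant on each half, zero elsewhere, and orthogonal to the columns of $Z$. Given $x$, choose a rotation $O$ that fixes $Z$ and sends $(I-P_Z)x$ to a multiple of $x_0$.

Conditionally on $x$, the matrix $OR$ follows a WLCM with $K+1$ classes and $\Omega=I$. With probability tending to one, this model has $s\asymp\tau$ and $\kappa\asymp\sqrt\tau$.

Since $(OR)'(OR)=R'R$, the law of $R'R$ under the $K$-class model is a mixture of its laws under these $(K+1)$-class models. Under this common law, the estimator cannot return both $K$ and $K+1$ with probability above $1/2$. ∎
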